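# Localization of Gaussian Process Posteriors Under Thick-Tailed Errors and Possible Misspecifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior distribution of a regression function at individual points, when the prior is a Matérn Gaussian process and the working error distribution is thick-tailed with unknown scale. Double exponential, logistic and Student-$t$ likelihoods are covered, so the posterior need not be log-concave. The true regression function is only assumed bounded and measurable, and the error distribution may be misspecified. We prove a localization principle: almost surely, the posterior and the posterior predictive distribution converge at every interior Lebesgue point of the true function, whatever that function does elsewhere. On any open set where the truth is smooth, we obtain pointwise and uniform rates. The pointwise rate is the minimax rate when the prior and the truth have the same smoothness. We also prove a pointwise Bernstein–von Mises theorem, which gives the exact limiting coverage of credible intervals. The results hold in every dimension and for every positive smoothness of the prior. The proofs treat a posterior draw as an approximate local minimizer of a variational integral.

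**Keywords:** *Bernstein–von Mises theorem; Double exponential distribution; Gaussian process; Localization; Misspecification; Posterior convergence; Student-$t$ distribution.*

## 1 Introduction

Most of the asymptotic theory of Gaussian process regression measures error by an average over the covariate space. Choi and Schervish (2007) and Choi (2009) prove consistency in this sense for normal and thick-tailed errors. Rates are given by van der Vaart and van Zanten (2008, 2011) and, under weaker smoothness conditions, by Rosa (2025). Kleijn and van der Vaart (2006) and Shalizi (2009) treat misspecified models.

Chatterjee and Bhattacharya (2018) consider double exponential errors, and more generally errors with a Lipschitz log-density, when the prior is smooth and the true regression function $\eta_0$ is discontinuous. They ask whether the posterior, and especially the predictive distribution, still finds the truth. Their criterion is the Kullback–Leibler divergence rate, which is again an average. It cannot tell whether the prediction at a given covariate value is right, or whether a distant jump can spoil it.

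Much less is known at a point. The pointwise and uniform results of Sniekers and van der Vaart (2015), Yoo and Ghosal (2016) and Yang, Bhattacharya and Pati (2017) use the closed form of the posterior under a normal likelihood. Giné and Nickl (2011) and Castillo (2014) obtain uniform rates in white noise and density models, mainly for wavelet or histogram priors. Cox (1983) and Shang and Cheng (2013) linearize penalized spline estimators with non-quadratic losses. These results assume that the truth is smooth on the whole domain. We know of no pointwise result for a Matérn posterior with a double exponential or Student-$t$ likelihood. In the Student-$t$ case the posterior can be multimodal (Jylänki, Vanhatalo and Vehtari, 2011).

In this article we give a pointwise theory for such likelihoods, assuming regularity only near the point of interest. Theorem 1 gives consistency at every interior Lebesgue point. Theorem 2 gives the same rates as in the conjugate model. Theorem 3 gives the limiting shape of the posterior and the coverage of credible intervals.

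### 1.1 A briefing of the method

The usual route to a pointwise result first obtains a small uniform error from a global rate, and then linearizes the likelihood. That route is closed here, because the uniform error of a continuous function approximating a jump does not tend to zero. We use three steps instead.

First, a posterior draw can be written as a prior draw plus a combination of kernel functions with bounded coefficients. This uses the drift of Föllmer (1985); see also Lehec (2013).

Second, this combination nearly minimizes the penalized loss among perturbations supported in any ball. We show that its energy decays as the ball shrinks around a Lebesgue point. The argument is modelled on the regularity theory for minimizers (Alt and Caffarelli, 1981; Giaquinta and Giusti, 1982), and needs no convexity.

Third, once the error is small locally, we linearize. Here we shift the draw, as in Castillo (2014) and Castillo and Rousseau (2015), in the direction of the equivalent kernel of Silverman (1984).

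The model and assumptions are in Section 2.1. Sections 2.2, 2.3 and 2.4 deal with convergence, rates and the consequences of misspecification. Section 3 concludes. Complete proofs are in the supplement.

## 2 The Gaussian process regression setup

We observe $\mathcal D_n=(X_i,Y_i)_{i\le n}$, where
$$Y_i=\eta_0(X_i)+\epsilon_i,\qquad X_i\in\mathcal X=[0,1]^d .$$
The working model replaces $\eta_0$ by $\eta$ and gives the errors the density $\sigma^{-1}\phi(\cdot/\sigma)$. A priori, $\sigma\sim\pi_\sigma$, an arbitrary probability measure on $(0,\infty)$. Independently, $\eta$ is the centred Matérn process with covariance
$$k(x-y)=(2\pi)^{-d}\int e^{i\xi\cdot(x-y)}(\kappa^2+|\xi|^2)^{-s}\,d\xi,\qquad s=\alpha+d/2,$$
where $\alpha,\kappa>0$ are fixed. A general amplitude can be absorbed by rescaling the responses. We write $\Pi(\cdot\mid\mathcal D_n)$ for the posterior, and
$$h=n^{-1/(2\alpha+d)} .$$

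### 2.1 Assumptions and their discussion

Put $\rho=-\log\phi$, $\rho_\sigma=\rho(\cdot/\sigma)$ and $\psi_\sigma=\rho_\sigma'$. Define
$$V_\sigma(u)=E\{\rho_\sigma(\epsilon-u)-\rho_\sigma(\epsilon)\},\qquad \Omega(u)=\sup_{|y-y'|\le|u|}|\rho(y)-\rho(y')| .$$

- **(A1)** The $X_i$ are iid with a density $q$ bounded away from zero and infinity. The function $\eta_0$ is bounded and measurable.
- **(A2)** The errors are iid, independent of the covariates, and have a uniformly Hölder continuous density $p_0$.
- **(A3)** $\rho$ is Lipschitz. Its derivative $\psi$ has bounded variation and is locally Lipschitz away from zero, and $y\psi'(y)$ is bounded.
- **(A4)** For each compact $\Sigma\subset(0,\infty)$ there is $c>0$ such that $V_\sigma(u)\ge c\min\{u^2,\Omega(u)\}$ for all $u$ and all $\sigma\in\Sigma$.
- **(A5)** $E\,\Omega(\epsilon)<\infty$, and $\log\sigma+E\rho_\sigma(\epsilon)$ has a unique minimizer $\sigma_*$ on the support of $\pi_\sigma$.

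#### 2.1.1 Discussion of the assumptions

Condition (A3) holds for the double exponential, asymmetric Laplace, logistic and Student-$t$ densities.

Condition (A4) says that the working likelihood identifies the location. For convex $\rho$ it reduces to $V_\sigma'(0)=0<V_\sigma''(0)$. Thus it holds for the double exponential likelihood whenever $p_0$ has median zero and $p_0(0)>0$.

For the logistic and Student-$t$ likelihoods, (A4) holds whenever $p_0$ is symmetric and strictly decreasing on $(0,\infty)$. Indeed,
$$V_\sigma'(u)=\int_0^\infty\psi_\sigma(t)\{p_0(u-t)-p_0(u+t)\}\,dt>0\quad(u>0),$$
and $V_\sigma''(0)=-2\int_0^\infty\psi_\sigma\,dp_0>0$. In the Student-$t$ case, both $V_\sigma(u)$ and $\Omega(u)$ are of order $\log|u|$ at infinity.

If the errors follow the working model with a scale $\sigma_0$ in the support of $\pi_\sigma$, then $\sigma_*=\sigma_0$. If $\pi_\sigma$ has compact support, (A5) is needed only for statements that involve $\sigma_*$.

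### 2.2 Posterior convergence

Recall that $x$ is a Lebesgue point of $\eta_0$ if $r^{-d}\int_{B(x,r)}|\eta_0(y)-\eta_0(x)|\,dy\to0$ as $r\to0$. Every continuity point is a Lebesgue point, and so is almost every point.

**Theorem 1.** *Assume (A1)–(A5). On a single event of probability one, the following hold for all $\delta>0$.*

1. *$\Pi(|\sigma-\sigma_*|>\delta\mid\mathcal D_n)\to0$.*
2. *For every Lebesgue point $x$ of $\eta_0$ in the interior of $\mathcal X$,*
$$\Pi\big(|\eta(x)-\eta_0(x)|>\delta\mid\mathcal D_n\big)\to0 .$$
3. *For every compact set $K$ of interior points at which $\eta_0$ is continuous,*
$$\Pi\big(\sup_K|\eta-\eta_0|>\delta\mid\mathcal D_n\big)\to0 .$$

### 2.3 Rate of convergence

Let $U\subset\mathcal X$ be an open subset of $\mathbb R^d$ on which $\eta_0$ belongs to the Hölder class $C^\beta$, $\beta>0$, and on which $q$ is Hölder continuous. Outside $U$, only (A1) is required.

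**Theorem 2.** *Assume (A1)–(A5).*

1. *For each compact $K\subset U$ there is $C$ such that, almost surely,*
$$\Pi\Big(\sup_K|\eta-\eta_0|>C\big(h^\beta+h^\alpha\sqrt{\log n}\big)\,\Big|\,\mathcal D_n\Big)\to0 .$$
2. *For each $x\in U$ and each $M_n\to\infty$, in probability,*
$$\Pi\Big(|\eta(x)-\eta_0(x)|>M_n\,n^{-\min(\alpha,\beta)/(2\alpha+d)}\,\Big|\,\mathcal D_n\Big)\to0 .$$

For $\alpha=\beta$, the second rate is the minimax rate $n^{-\beta/(2\beta+d)}$, and the first is minimax up to a logarithmic factor.

Put $I_\sigma=V_\sigma''(0)$, $I=I_{\sigma_*}$ and $J=E\psi_{\sigma_*}^2(\epsilon)$. For $x\in U$, let
$$v(x)=(2\pi)^{-d}\int\frac{d\xi}{|\xi|^{2s}+Iq(x)} .$$
Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Assume (A1)–(A5) and $\beta>\alpha$, and fix $x\in U$. There are random variables $S_n$, defined in Section S-5, such that*
$$\sup_t\Big|\Pi\Big(\eta(x)-\eta_0(x)-S_n\le t\,h^\alpha\sqrt{v(x)}\,\Big|\,\mathcal D_n\Big)-\Phi(t)\Big|\to0$$
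*in probability, and*
$$h^{-\alpha}S_n\Rightarrow N\Big(0,\ \frac JI\,\frac{2\alpha}{2\alpha+d}\,v(x)\Big).$$
*Consequently, the equal-tailed credible interval for $\eta(x)$ of level $2\Phi(z)-1$ has limiting frequentist coverage*
$$2\Phi\Big(z\sqrt{\frac IJ\Big(1+\frac d{2\alpha}\Big)}\Big)-1. \tag{2.1}$$

### 2.4 Consequences of model misspecification

The posterior predictive density at the covariate value $x$ is
$$p_n(y\mid x)=\int\sigma^{-1}\phi\{(y-\eta(x))/\sigma\}\,d\Pi(\eta,\sigma\mid\mathcal D_n).$$
A location-scale family is continuous in total variation, so Theorem 1 has the following consequence.

**Corollary 4.** *Assume (A1)–(A5). Almost surely, for every interior Lebesgue point $x$, the density $p_n(\cdot\mid x)$ converges to $\sigma_*^{-1}\phi\{(\cdot-\eta_0(x))/\sigma_*\}$ in total variation and in Hellinger distance.*

If the error family is correct and the true scale is in the support of $\pi_\sigma$, this limit is the true predictive density. In particular, for a piecewise smooth truth, prediction is consistent at every interior point off the jumps.

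With correct errors we also have $I=J$, so (2.1) exceeds the nominal level. The excess is the same for all our error families. This extends the conservativeness found in the conjugate model by Yang, Bhattacharya and Pati (2017).

With incorrect errors, coverage can fall short. For the double exponential likelihood, with $E|\epsilon|$ in the support of $\pi_\sigma$, we have $I/J=2p_0(0)E|\epsilon|$. If the errors are in fact normal, this equals $2/\pi$. The intervals then undercover exactly when $\alpha>d/(\pi-2)$.

Theorem 3 also limits the global rate. By Fubini's theorem and Markov's inequality, for small $\delta$ a posterior draw satisfies $|\eta-\eta_0|\ge\delta h^\alpha$ on half of $U$ with high probability. Hence the Kullback–Leibler rate close to $n^{-1}$ stated in Section 2.3 of Chatterjee and Bhattacharya (2018) cannot hold for these priors. We do not use their results.

## 3 Conclusion

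With a Matérn prior and a thick-tailed likelihood, the first-order behaviour of the posterior at a point depends on $\eta_0$ only near that point. Discontinuities elsewhere affect neither consistency, nor the rate, nor the coverage of credible intervals. Convexity of the likelihood is not needed for any of this.

We have not treated boundary points, the limiting profile at a jump, non-random covariates, or hyperpriors on the covariance function.

---

# Supplementary Material

## S-1 Preliminaries

### S-1.1 Notation

The constants $c,C>0$ may change from line to line. They never depend on $n$, or on $\sigma$ in a given compact interval $\Sigma$. We often drop the subscript $\sigma$. Note that $h^{2s}=1/n$ and $nh^d=h^{-2\alpha}$.

Let $\gamma$ be the prior law of $\eta$ on $\mathbb R^d$. Its reproducing kernel Hilbert space is $H=H^s(\mathbb R^d)$, with $\langle u,v\rangle_H=\int u\,\mathcal Lv$, where $\mathcal L$ has symbol $(\kappa^2+|\xi|^2)^s$. Given $\sigma$, the posterior of $\eta$ is
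$$\Pi_\sigma\propto e^{-\Lambda}\gamma,\qquad \Lambda(\eta)=\sum_i\{\rho_\sigma(Y_i-\eta(X_i))-\rho_\sigma(\epsilon_i)\}.$$

The function $\Omega$ is subadditive and nondecreasing in $|u|$, and $|\rho_\sigma(y-u)-\rho_\sigma(y)|\le C\Omega(u)$. By (A3), $|\partial_\sigma\psi_\sigma|\le C$. Also,
$$V'(u)=-E\psi_\sigma(\epsilon-u),\qquad V''(u)=\int p_0(u+t)\,d\psi_\sigma(t).$$
So $V$ is Lipschitz, $V''$ is bounded and Hölder continuous, and $I_\sigma$ is continuous in $\sigma$. With $\bar V(u)=\min\{u^2,\Omega(u)\}$, condition (A4) gives
$$E\psi_\sigma(\epsilon)=0,\quad I_\sigma\asymp1,\quad V\asymp\bar V,\quad \min(u^2,1)\le C\bar V(u),\quad \Omega\le C(1+\bar V). \tag{S.1}$$

Fix $\theta\in(\alpha/(2s),\alpha/d)$ and a non-integer $\alpha'\in(\alpha/(1+\theta),\alpha)$. Put $\iota=\min(\alpha',1)$ and
$$\|W\|_*=\|W\|_{C^{\alpha'}([-1,2]^d)}+\int(1+|y|)^{-d-2s}|W(y)|\,dy .$$
This norm is finite for $\gamma$-almost every $W$.

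Divide $\mathcal X$ into equal cubes, called *cells*, of side $\ell\asymp h^{1+\theta}$, and put $m=n\ell^d$. For small enough $c_0>0$, the number $\Delta=h^{\alpha+c_0}$ satisfies
$$n\ell^{2s}+\ell^{\alpha'}\log n+m^{-1}\log n+h^\alpha(\ell/h)^\iota\log n=o(\Delta). \tag{S.2}$$

Let $N_0$ be a large fixed integer. For $0<\lambda\le1$, let $\mathcal F_n(\lambda)$ be the set of functions bounded by $\lambda n^2$ on $\mathcal X$ that are, on each cell, uniformly within $\lambda\Delta$ of a polynomial of degree at most $N_0$. Write $\mathcal F_n=\mathcal F_n(1)$.

### S-1.2 Standard results

**(R1)** (Föllmer, 1985; Lehec, 2013.) Let $F>0$ be a function on $\mathbb R^n$ with $\log F$ Lipschitz. Let $P_t$ be the heat semigroup and $B_t$ a Brownian motion. Suppose $Z_0=0$ and $dZ_t=dB_t+b_t\,dt$, where $b_t=\nabla\log P_{1-t}F(Z_t)$. Then $Z_1$ has the law $\nu\propto F\cdot N(0,\mathrm{Id})$, and $\frac12E\int_0^1|b_t|^2dt=KL(\nu\,\|\,N(0,\mathrm{Id}))$.

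**(R2)** (Birman and Solomjak, 1967.) For $s>d/2$, a ball of radius $A$ in $H^s$, restricted to a fixed bounded set, can be covered by $\exp\{C(A/\delta)^{d/s}\}$ uniform balls of radius $\delta$.

**(R3)** (Vapnik and Chervonenkis; see Boucheron, Bousquet and Lugosi, 2005, Section 5.) Take a class of sets of finite VC dimension, and $A>0$. With probability at least $1-n^{-A}$, the number $\#S$ of observations in each set $S$ of the class satisfies
$$|\#S-nP(S)|\le C\big(\sqrt{nP(S)\log n}+\log n\big).$$
Here $C$ depends only on $A$ and the VC dimension.

**(R4)** (Fernique's and Borell's inequalities; see Bogachev, 1998.) We have $\gamma(\|W\|_*>t)\le Ce^{-ct^2}$. Moreover, given $\delta,A>0$, there is $C$ with the following property for large $n$. Outside a set of $\gamma$-probability $e^{-An}$, $W$ is uniformly within $\delta$ on $\mathcal X$ of a function of $H$-norm at most $C\sqrt n$.

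**(R5)** Suppose a symbol is supported in $|\xi|\le2\lambda$ and its $j$th derivatives are at most $C_jA\lambda^{-j}$. By integration by parts, the $j$th derivatives of its kernel are at most $C_{j,N}A\lambda^{d+j}(1+\lambda|y|)^{-N}$ for every $N$.

### S-1.3 Laws of large numbers on cells

Let $\Lambda_R$ be the part of $\Lambda$ coming from covariates in the cell $R$. Put $\xi_i(\eta)=\psi_\sigma(Y_i-\eta(X_i))-\psi_\sigma(\epsilon_i)$.

**Lemma S-1.** *Almost surely, for all large $n$, every cell contains at most $Cm$ covariates. Moreover, for all cells $R$, all $\sigma\in\Sigma$ and all $\eta\in\mathcal F_n$, with $\omega=\sup_R|\eta-\eta_0|$,*
$$\Big|\Lambda_R(\eta)-n\int_RqV(\eta-\eta_0)\Big|\le n^{1-c}\int_R\{1+V(\eta-\eta_0)\}, \tag{S.3}$$
$$\sum_{X_i\in R}|\xi_i(\eta)|\le Cm(\omega+\Delta),\qquad\Big|\sum_{X_i\in R}\xi_i(\eta)+n\int_RqV'(\eta-\eta_0)\Big|\le Cm\big(\sqrt{\omega\Delta}+\Delta\big). \tag{S.4}$$

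*Proof.* There are at most $n$ cells. So it suffices to prove each bound on one cell, with failure probability $n^{-A}$ for large $A$. The count follows from Bernstein's inequality. Let $p$ be the polynomial approximating $\eta$ on $R$.

For (S.3), replacing $\eta$ by $p$ costs at most $Cm\Delta$. For fixed $(p,\sigma)$, the summands are bounded by $L_p=C\{1+\Omega(\sup_R|p|)\}$. Bernstein's inequality bounds the deviation by $CL_p\sqrt{m\log n}$. The summands are Lipschitz in $(p,\sigma)$ with constant at most $Cn^2$, so a net of polynomial size makes this bound uniform.

For polynomials of bounded degree, $|p|\ge c\sup_R|p|$ on at least half of $R$. Subadditivity of $\Omega$ and (S.1) then bound $L_p$ by a constant times the average of $1+V(\eta-\eta_0)$ over $R$. This proves (S.3).

For (S.4), write $\psi_\sigma(y)=\psi_\sigma(-\infty)+\int1(y\ge t)\,d\psi_\sigma(t)$. It suffices to treat each indicator $1(\cdot\ge t)$, uniformly in $t$. For an indicator, $\xi_i(\eta)$ lies between $\xi_i(p+\Delta)$ and $\xi_i(p-\Delta)$. The means of the corresponding sums differ by at most $Cm\Delta$.

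Each of $\xi_i(p\pm\Delta)$ is a difference of indicators of two sets of probability at most $C\ell^d(\omega+\Delta)$. These sets are Boolean combinations of sets $\{y\ge g(x)\}$, with $g$ in the finite-dimensional span of $\eta_0$ and the polynomials. Hence they form a VC class. Apply (R3), using $\log n\le m\Delta$. ∎

From now on we work on the almost sure event of Lemma S-1.

## S-2 Representation of a posterior draw

**Lemma S-2.** *Given the data and $\sigma\in\Sigma$, a draw from $\Pi_\sigma$ can be realized as*
$$\eta=W+u,\qquad W\sim\gamma,\qquad u=\sum_ia_ik(\cdot-X_i),\qquad|a_i|\le C,$$
*in such a way that*
$$E\Big\{\Lambda(\eta)+\tfrac12\|u\|_H^2\Big\}\le-\log\int e^{-\Lambda}d\gamma. \tag{S.5}$$
*On each cell, $u$ is within $o(\Delta)$ of a polynomial of degree at most $2s$. If $\|W\|_*\le\log n$ and $n$ is large, then $\eta\in\mathcal F_n(1/2)$.*

Here and in Sections S-3 and S-4, probabilities and expectations concerning $(W,u)$ are conditional on the data and $\sigma$.

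*Proof.* Let $\mathbf K$ be the Gram matrix of the covariates, and regard $\Lambda$ as a function of $(\eta(X_i))_{i\le n}$. Apply (R1) to $F(z)=\exp\{-\Lambda(\mathbf K^{1/2}z)\}$. The vector $-\mathbf K^{-1/2}b_t$ is a weighted average of gradients of $\Lambda$, so its entries are bounded by $\sup|\psi_\sigma|$. Put $a=\mathbf K^{-1/2}\int_0^1b_t\,dt$.

Let $W$ equal $\mathbf K^{1/2}B_1$ at the covariates. Elsewhere, draw it from its conditional prior law, with independent randomness. Then $W\sim\gamma$ and $W+u\sim\Pi_\sigma$. Also $\|u\|_H^2=|\int b_t\,dt|^2\le\int|b_t|^2dt$. Since $KL(\Pi_\sigma\|\gamma)=-E\Lambda(\eta)-\log\int e^{-\Lambda}d\gamma$, we obtain (S.5).

Next decompose $u=\sum_\lambda u_\lambda$ into smooth dyadic frequency bands, $\lambda=1,2,4,\dots$. By (R5) and the bound on the cell counts,
$$\|\nabla^ju_\lambda\|_\infty\le C\lambda^{j-2\alpha}\,n\max(\lambda^{-1},\ell)^d .$$
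The bands with $\lambda>1/\ell$ sum to $O(n\ell^{2s})$. For the others, Taylor's formula with $j=\lfloor2s\rfloor+1$ has total remainder $O(n\ell^{2s})$ on a cell.

Finally, $\|u\|_\infty\le Cn$, and on each cell $W$ is within $C\ell^{\alpha'}\|W\|_*$ of a Taylor polynomial. Now use (S.2). ∎

For $v\in H$, let $\langle\eta,v\rangle$ be the Paley–Wiener functional, taken in a linear version. Then $\langle W+u,v\rangle=\langle W,v\rangle+\langle u,v\rangle_H$. Put
$$D(\eta,v)=\Lambda(\eta+v)-\Lambda(\eta)+\langle\eta,v\rangle+\tfrac12\|v\|_H^2 .$$
The Cameron–Martin formula gives, for measurable $F\ge0$,
$$\int F(\eta+v)\,e^{-D(\eta,v)}\,d\Pi_\sigma=\int F\,d\Pi_\sigma. \tag{S.6}$$

**Lemma S-3.** *With probability tending to one, uniformly in $\sigma\in\Sigma$, the following holds. For every $x\in\mathcal X$, every $r\in[h,1]$, and every $v\in H$ supported in $B(x,r)$ with $\|v\|_H^2\le nr^d$,*
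$$\Lambda(\eta+v)-\Lambda(\eta)+\langle u,v\rangle_H+\tfrac12\|v\|_H^2\ge-Cnr^dh^{\alpha/2}. \tag{S.7}$$

*Proof.* Every such ball lies in a ball of comparable radius from a fixed family of polynomial size. So fix one ball.

After rescaling it to unit radius, the admissible $v$ have $H^s$-norm at most $C(r/h)^s$. By (R2), they can be partitioned into pieces of uniform diameter $h^{\alpha/2}$, and the logarithm of the number of pieces is at most
$$C(r/h)^dh^{-\alpha d/(2s)}\le Cnr^dh^\alpha .$$
In each piece choose $v'$ with $\|v'\|_H^2$ within $1$ of its infimum over the piece.

Let $t=C'nr^dh^\alpha$, with $C'$ large. By (S.6) and the normal tail bound, except with probability $3e^{-t}$,
$$D(\eta,v')\ge-t,\qquad|\langle W,v'\rangle|\le\sqrt{2t}\,\|v'\|_H .$$
Since $t\ge C'h^{-\alpha}$, a union bound covers all pieces and all balls. This gives (S.7) for each $v'$.

Now let $v$ be in the piece of $v'$. The ball contains at most $Cnr^d$ covariates. So $\Lambda(\eta+v)-\Lambda(\eta+v')$ and $\langle u,v-v'\rangle_H=\sum_ia_i(v-v')(X_i)$ are both $O(nr^dh^{\alpha/2})$. Also $\|v\|_H^2\ge\|v'\|_H^2-1$. ∎

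## S-3 Global convergence and proof of Theorem 1(1)

**Lemma S-4.** *There is a non-random compact interval $\Sigma$ such that $\Pi(\sigma\notin\Sigma\mid\mathcal D_n)\to0$ almost surely.*

*Proof.* Restrict the prior to bounded $\eta$ and to a compact set of scales. By (A5) and the strong law, the marginal likelihood is eventually at least $e^{-C_0n}$. The likelihood is at most $(\|\phi\|_\infty/\sigma)^n$, which excludes large $\sigma$.

For small $\sigma$, choose $\delta$ with $6\delta\|p_0\|_\infty\le1/4$, and let $A$ be large. By (R4) and (R2), there is a set of $e^{o(n)}$ functions $g$ such that, outside prior probability $e^{-An}$, $\eta$ is uniformly within $2\delta$ of one of them. Let $E_n$ be the event that, for each such $g$, at least half of the residuals $|Y_i-g(X_i)|$ exceed $3\delta$. Under the truth, Hoeffding's inequality gives $P(E_n^c)\le e^{o(n)-n/8}$.

Under a working model with $\eta$ as above, $E_n$ forces at least half of the errors to exceed $\delta$ in absolute value. This has probability at most $e^{-An}$ if $\sigma\le\sigma_1$ and $\sigma_1$ is small. The true conditional density of the responses is at most $\|p_0\|_\infty^n$. Therefore the contribution of $\{\sigma\le\sigma_1\}$ to the marginal likelihood, multiplied by $1_{E_n}$, has expectation at most $2\|p_0\|_\infty^ne^{-An}$. For large $A$, Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

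We fix such a $\Sigma$, enlarged to contain a neighbourhood of $\sigma_*$.

**Lemma S-5.** *Almost surely, uniformly in $\sigma\in\Sigma$, we have $n^{-1}\log\int e^{-\Lambda}d\gamma\to0$. Moreover, in the representation of Lemma S-2,*
$$\int_{\mathcal X}V(\eta-\eta_0)+\|u\|_H^2/n\to0\quad\text{in probability.} \tag{S.8}$$

*Proof.* Take a smooth $g$ with $\int|g-\eta_0|q\le\delta$. The set $\{\sup_{\mathcal X}|\eta-g|\le\delta\}$ has positive prior mass. By the strong law, eventually $\Lambda\le C\delta n$ on this set. Hence the right side of (S.5) is at most $o(n)$.

If $\|W\|_*\le\log n$, then (S.3) gives
$$\Lambda(\eta)\ge cn\int V(\eta-\eta_0)-Cn^{1-c}.$$
Otherwise $|\Lambda(\eta)|\le Cn(n+\|W\|_*)$, and by (R4) this case contributes $o(1)$ to $E\Lambda(\eta)$. Both assertions now follow from (S.5). ∎

By Lemma S-5 and the uniform strong law, the marginal likelihood of $\sigma$ is
$$\exp\big[-n\{\log\sigma+E\rho_\sigma(\epsilon)+o(1)\}\big],$$
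uniformly on $\Sigma$. Together with (A5) and Lemma S-4, this proves Theorem 1(1).

For the remaining statements it suffices to work with $\Pi_\sigma$, uniformly in $\sigma\in\Sigma$. Let $\mathcal G_n(M)$ be the event on which the following three conditions hold:

- $\|W\|_*\le M$;
- the conclusion of Lemma S-3 holds;
- the left side of (S.8) is at most $\varepsilon_n$.

Here $\varepsilon_n\to0$ slowly enough that $\mathcal G_n(M)$ has probability at least $1-Ce^{-cM^2}-o(1)$. This event does not depend on any particular point $x$.

## S-4 Decay of the local energy and proof of Theorem 1(2), (3)

Fix $x$ and $r_0\le1$ with $B(x,r_0)\subset\mathcal X$, and work on $\mathcal G_n(M)$. Put
$$b=\eta_0(x)-W(x),\qquad w=u-b .$$
Then $w(x)=\eta(x)-\eta_0(x)$. Also $\eta-\eta_0=w+\zeta$, where the average of $|\zeta|$ over $B(x,r)$ is at most $C\operatorname{osc}(r)$, with
$$\operatorname{osc}(r)=Mr^\iota+r^{-d}\int_{B(x,r)}|\eta_0-\eta_0(x)| .$$

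For any function $g$ write $g_r(y)=g(x+ry)$. Put $B_t=B(0,t)$ and $\delta=h/r$. Define the local energy and the tail by
$$e(r)=\int_{B_1}\bar V(w_r)+\delta^{2s}\|w_r\|_{H^s(B_1)}^2,\qquad T(r)=\delta^s\int_{|y|>1/2}\frac{|w_r(y)|}{|y|^{d+2s}}\,dy .$$
By Sobolev embedding,
$$\sup_{B(x,r)}|w|\le C\delta^{-s}e(r)^{1/2}. \tag{S.9}$$

**Lemma S-6.** *For each $\varepsilon>0$ there is $C_\varepsilon$, independent of $x$, $r_0$ and $M$, such that the following holds for large $n$. If $h\le r\le r_0$ and $e(r)\le1/C_\varepsilon$, then*
$$e(r/8)\le\varepsilon\{e(r)+T(r)^2\}+C_\varepsilon\{\delta^{2s}+e(r)\}e(r)+C_\varepsilon\{\operatorname{osc}(r)+n^{-c}\}.$$

*Proof.* Write $e=e(r)$.

*The competitor.* Divide $B_{1/4}\setminus B_{1/8}$ into $N$ annuli of equal width. On one of them, $\int\bar V(w_r)\le e/N$. Choose smooth $\chi_1,\chi_2\ge0$ with $\chi_1^2+\chi_2^2=1$, such that $\chi_1=1$ on the ball enclosed by this annulus and $\chi_1=0$ beyond the annulus. Define $v$ by
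$$v_r=(\chi_2-1)w_r .$$
Thus $w+v$ vanishes on $B(x,r/8)$.

Since $\|v\|_H^2\le C_Nnr^de$, Lemma S-3 applies to $v$ once $e\le1/C_N$. Also $\eta+v\in\mathcal F_n$. To see this, note that on each cell the rescaled cutoff is within $C_N(\ell/h)^j$ of its Taylor polynomial of degree $j-1$. This is at most $n^{-3}$ for a large fixed $j$. Multiply by the approximation of $u$ in Lemma S-2, and take $N_0\ge j+2s$.

*The loss.* Apply (S.3) to $\eta$ and $\eta+v$ on the cells meeting $B(x,r/4)$. Remove $\zeta$ using the Lipschitz property of $V$. On the annulus use $V(\chi_2w_r)\le C\bar V(w_r)$. This gives
$$\frac{\Lambda(\eta+v)-\Lambda(\eta)}{nr^d}\le-c\int_{B_{1/8}}\bar V(w_r)+\frac{Ce}N+C\{\operatorname{osc}(r)+n^{-c}\}. \tag{S.10}$$

*The penalty.* Let $\mathcal L_r$ have symbol $(\kappa^2r^2+|\xi|^2)^s$, and let $A=\mathcal L_r^{1/2}$. Summing (R5) over dyadic bands shows that, off the diagonal, the kernel of $\mathcal L_r$ is at most $C|y-y'|^{-d-2s}$, uniformly in $r\le1$.

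Take a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $B_{1/2}$ and supported in $B_{3/4}$. Put $z=\chi w_r$. Then $u_r=z+(1-\chi)w_r+b$ and $z+v_r=\chi_2z$. Therefore
$$\frac{\langle u,v\rangle_H+\frac12\|v\|_H^2}{nr^d}\le\frac{\delta^{2s}}2\big(\|A\chi_2z\|_2^2-\|Az\|_2^2\big)+C\delta^s\|z\|_2T(r)+\frac{C|b|\,\|z\|_2}n. \tag{S.11}$$
The last term is at most $n^{-c}$, by (S.9).

Let $s'=\max(s-1,0)$. The symbol $a$ of $A$ satisfies
$$|a(\xi)-a(\xi')|\le C(1+|\xi-\xi'|)^{s+1}(1+|\xi'|)^{s'} .$$
Young's inequality on the Fourier side therefore gives $\|A\chi_jz-\chi_jAz\|_2\le C_N\|z\|_{H^{s'}}$ for $j=1,2$. Since $\chi_1^2+\chi_2^2=1$, interpolation yields, for any $\varepsilon'>0$,
$$\|A\chi_2z\|_2^2-\|Az\|_2^2\le-\|A\chi_1z\|_2^2+\varepsilon'\|z\|_{H^s}^2+C_{N,\varepsilon'}\|z\|_2^2. \tWait, I must keep the tag intact: $$\|A\chi_2z\|_2^2-\|Az\|_2^2\le-\|A\chi_1z\|_2^2+\varepsilon'\|z\|_{H^s}^2+C_{N,\varepsilon'}\|z\|_2^2. \tag{S.12}$$
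Moreover, $\delta^{2s}\|z\|_{H^s}^2\le Ce$, and
$$\|w_{r/8}\|_{H^s(B_1)}^2\le C\big(\|A\chi_1z\|_2^2+\|z\|_2^2\big).$$

*The lower-order term.* By (S.1), both $\int_{B_1}\min(w_r^2,1)$ and the measure of $\{|w_r|>1\}\cap B_1$ are at most $Ce$. With (S.9), this gives
$$\delta^{2s}\|z\|_2^2\le C(\delta^{2s}+e)e. \tag{S.13}$$

Insert (S.10)–(S.12) in (S.7). Use $\delta^s\|z\|_2T\le\varepsilon'T^2+\delta^{2s}\|z\|_2^2/\varepsilon'$, followed by (S.13). Choosing $N$ large and then $\varepsilon'$ small proves the lemma. ∎

**Proposition S-7.** *There is $\varepsilon_0>0$ with the following property. Suppose $\operatorname{osc}(r)\le\varepsilon_0$ for all $r\le r_0$. Then, on $\mathcal G_n(M)$,*
$$|\eta(x)-\eta_0(x)|^2\le C\sup_{h\le r\le r_0}(h/r)^{1/4}\operatorname{osc}(r)+n^{-c}$$
*for all $n$ beyond a threshold that may depend on $r_0$, $M$ and the data sequence, but not on $x$.*

*Proof.* Put $r_j=8^{-j}r_0$ and
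$$E_j=\sum_{i\le j}8^{-s(j-i)}e(r_i)+8^{-sj}(h/r_0)^{2s}\|w\|_\infty^2 .$$
Split the integral defining $T(r_j)$ at the radii $r_i$. By (S.9), the part inside $B(x,r_i)$ and outside $B(x,r_{i+1})$ contributes at most $C8^{-s(j-i)}e(r_i)^{1/2}$. The part outside $B(x,r_0)$ contributes at most $C8^{-sj}(h/r_0)^s\|w\|_\infty$. The Cauchy–Schwarz inequality gives $T(r_j)^2\le CE_j$.

We have $E_{j+1}=8^{-s}E_j+e(r_{j+1})$, and $8^{-s}<0.36$ because $s>1/2$. By Lemma S-6, there are constants $\varepsilon_1>0$ and $C_1\geq8$ such that
$$E_j\le\varepsilon_1,\quad r_j\ge C_1h\qquad\Longrightarrow\qquad E_{j+1}\le\tfrac12E_j+C\{\operatorname{osc}(r_j)+n^{-c}\}. \tag{S.14}$$

On $\mathcal G_n(M)$ we have $\|u\|_\infty\le C\|u\|_H=o(\sqrt n)$. Together with (S.8), this gives $E_0\le C\varepsilon_0+o(1)$. If $\varepsilon_0$ is small, (S.14) keeps $E_j\le\varepsilon_1$ up to the first $j$ with $r_j<C_1h$. For that $j$,
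$$E_j\le2^{-j}\varepsilon_1+C\sum_{i<j}2^{-(j-i)}\operatorname{osc}(r_i)+Cn^{-c}.$$
Here $2^{-(j-i)}\asymp(h/r_i)^{1/3}$. Finally $r_j\asymp h$, so $|w(x)|^2\le CE_j$ by (S.9). ∎

At an interior Lebesgue point, $\operatorname{osc}(r)\to0$ as $r\to0$. So the proposition applies for small $r_0$, and its bound tends to zero. On a compact set of interior continuity points, $\operatorname{osc}(r)\to0$ uniformly. Letting $n\to\infty$ and then $M\to\infty$ proves Theorem 1(2) and (3). ∎

On compact subsets of $U$ we have $\operatorname{osc}(r)\le C_Mr^c$. Hence there is $c_1>0$ such that, for every compact $K\subset U$,
$$\Pi_\sigma\big(\sup_K|\eta-\eta_0|\le n^{-c_1}\big)\to1, \tag{S.15}$$
uniformly in $\sigma\in\Sigma$, almost surely.

## S-5 Linearization and proofs of Theorems 2 and 3

We may assume $\beta\le s$, since $s>\alpha$. Extend $\eta_0$ by zero outside $\mathcal X$. The point $x$ will range over compact subsets of $U$.

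### S-5.1 The equivalent kernel

Put $\mu=nI_\sigma q(x)$ and
$$G(y)=(2\pi)^{-d}\int\frac{e^{i\xi\cdot(y-x)}}{(\kappa^2+|\xi|^2)^s+\mu}\,d\xi .$$
Then $(\mathcal L+\mu)G=\delta_x$, so that
$$\langle\eta,G\rangle=\eta(x)-\mu\int G\eta,\qquad\|G\|_H^2+\mu\|G\|_2^2=G(x)\asymp h^{2\alpha}. \tag{S.16}$$

Rescale the symbol by $h$. On a dyadic band $\lambda\ge1$ it has size $\lambda^{-2s}$. On a band $h\le\lambda\le1$, the lowest band being a ball, it differs from a constant by a symbol of size $\lambda^{2s}$. With $\bar G(y)=h^{2\alpha}(1+|y-x|/h)^{-d-2s}$, summing (R5) gives
$$|G(y)|\le C\bar G(y),\qquad|G(y)-G(y')|\le C(|y-y'|/h)^\iota\,\bar G(y)\quad\text{for }|y-y'|\le h. \tag{S.17}$$
Note that $n\int\bar G\le C$. Define
$$S_\sigma(x)=\sum_i\psi_\sigma(\epsilon_i)G(X_i),\qquad\hat\eta_\sigma(x)=\mu\int G\eta_0+S_\sigma(x).$$

**Lemma S-8.**

1. *$|\mu\int G\eta_0-\eta_0(x)|\le Ch^\beta$.*
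2. *Almost surely, for large $n$, $|S_\sigma(x)|\le Ch^\alpha\sqrt{\log n}$ for all $\sigma\in\Sigma$ and all $x$ in a given grid of polynomial size.*
3. *For fixed $x$, the process $(h^{-\alpha}S_\sigma(x))_{\sigma\in\Sigma}$ is bounded in probability and stochastically equicontinuous.*

*Proof.* (1) Write $\eta_0$ as a function in $C^\beta(\mathbb R^d)$ plus a bounded function vanishing near $x$. By (S.17), the second part contributes $O(h^{2s})$. The first part has dyadic pieces of size $C\lambda^{-\beta}$. By (R5), the operator $1-\mu(\mathcal L+\mu)^{-1}$ multiplies their uniform norms by at most $C\min\{1,(h\lambda)^{2s}\}$. Now sum over $\lambda$.

(2) Regard $\sigma$ and $a=\mu/n$ as separate parameters ranging over compact intervals. The summands are centred, by (S.1). They are bounded by $Ch^{2\alpha}$, have total variance at most $Cn\|G\|_2^2\le Ch^{2\alpha}$, and are Lipschitz in $(\sigma,a)$ with polynomial constants. Apply Bernstein's inequality on a net.

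(3) The derivatives $\partial_\sigma S$, $\partial_aS$ and $\partial_\sigma\partial_aS$ are also sums of centred independent terms. Their variances are at most $Ch^{2\alpha}$, because $|\partial_\sigma\psi_\sigma|\le C$ and $\|\partial_aG\|_2\le C\|G\|_2$. Integrating in each parameter bounds the $C^{1/2}$ norm of $h^{-\alpha}S$ in probability. Finally, $a=I_\sigma q(x)$ is continuous in $\sigma$. ∎

### S-5.2 A local expansion of the likelihood

Let $K\subset U'$, where $K$ is compact and $U'$ is open with compact closure in $U$. For $\omega\le n^{-c_1}$, let $\mathcal A(\omega)$ be the set of $\eta\in\mathcal F_n(1/2)$ such that
$$\sup_{U'}|\eta-\eta_0|\le\omega,\qquad\int(1+|y|)^{-d-2s}|\eta(y)|\,dy\le\sqrt n .$$

**Lemma S-9.** *There is $c_2>0$, independent of $K$ and $U'$, such that the following holds for large $n$. For $x\in K$, $\eta\in\mathcal A(\omega)$ and $|t|\le h^{-\alpha}\sqrt{\log n}$,*
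$$\Big|D(\eta,-tG)+t\{\eta(x)-\hat\eta_\sigma(x)\}-\tfrac12t^2G(x)\Big|\le|t|\varrho,\qquad\varrho=n^{-c_2}(\omega+h^\alpha).$$

*Proof.* Put $g=\eta-t'G$, with $|t'|\le|t|$. By (S.2) and (S.17), $g\in\mathcal F_n$. On $U'$ we have $|g-\eta_0|\le\omega'$, where $\omega'=\omega+Ch^\alpha\sqrt{\log n}$. We claim that
$$\Big|\sum_i\xi_i(g)G(X_i)+\mu\int G(g-\eta_0)\Big|\le Cn^{-c}(\omega'+h^\alpha). \tag{S.18}$$

On each cell contained in $U'$, replace $G$ by its value at the centre. By (S.17) and the first bound in (S.4), the total cost is at most $C(\ell/h)^\iota(\omega'+\Delta)$.

Next use the second bound in (S.4) to replace the sum over each such cell by $-n\int qV'(g-\eta_0)$. The total cost is at most
$$C\big(\sqrt{\omega'\Delta}+\Delta\big)\le Ch^{c_0/2}(\omega'+h^\alpha).$$

By Hölder continuity of $V''$ and $q$, on these cells
$$\big|q(y)V'(g(y)-\eta_0(y))-q(x)I_\sigma\{g(y)-\eta_0(y)\}\big|\le C\omega'\big(\omega'^{\,c}+|y-x|^c\big).$$
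Integrating against $n\bar G$ gives at most $Cn^{-c}\omega'$.

The rest of $\mathbb R^d$ is at a fixed distance from $x$. There the sum is $O(h^{2s})$, because $\psi$ is bounded. The integral is $O(h^{2s}\sqrt n)=O(h^s)$. Since $s>\alpha$, this proves (S.18).

Now
$$\Lambda(\eta-tG)-\Lambda(\eta)=\int_0^t\sum_i\{\psi_\sigma(\epsilon_i)+\xi_i(\eta-t'G)\}G(X_i)\,dt' .$$
By (S.18), up to an error $|t|\varrho$, this equals
$$tS_\sigma(x)-t\mu\int G(\eta-\eta_0)+\tfrac12t^2\mu\|G\|_2^2 .$$
Add $-t\langle\eta,G\rangle+\frac12t^2\|G\|_H^2$ and use (S.16). ∎

Combining Lemma S-9 with (S.6), we obtain, for $F\ge0$ and the same range of $t$,
$$\int_{\mathcal A(\omega)}F(\eta-tG)\exp\Big[t\{\eta(x)-\hat\eta_\sigma(x)\}-\tfrac12t^2G(x)\Big]d\Pi_\sigma\le e^{|t|\varrho}\int F\,d\Pi_\sigma. \tag{S.19}$$

### S-5.3 Proof of Theorem 2

By Lemmas S-2 and S-5 and by (S.15), $\Pi_\sigma(\mathcal A(n^{-c_1}))\to1$.

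Suppose now that $\Pi_\sigma(\mathcal A(\omega))\to1$. Take $F=1$ and $t=\pm h^{-\alpha}\sqrt{\log n}$ in (S.19). For any $A$, Markov's inequality gives
$$\Pi_\sigma\Big(\mathcal A(\omega)\cap\big\{|\eta(x)-\hat\eta_\sigma(x)|>\varrho+C_Ah^\alpha\sqrt{\log n}\big\}\Big)\le n^{-A}.$$
Apply this on a grid in $K$ of polynomial size, and use Lemma S-8. With probability tending to one, $\eta=W+u$ has a $C^c(\mathcal X)$ norm at most $Cn$, for a small fixed $c$. So a fine enough grid controls all of $K$, and
$$\sup_K|\eta-\eta_0|\le n^{-c_2}\omega+C\big(h^\beta+h^\alpha\sqrt{\log n}\big)$$
with posterior probability tending to one.

Repeat this step a fixed number of times, on a nested sequence of sets. The first term is then absorbed, which proves part 1.

We may therefore take $\omega=C(h^\beta+h^\alpha\sqrt{\log n})$, so that $\varrho=o(h^\alpha+h^\beta)$. With $F=1$ and $t=\pm h^{-\alpha}$, (S.19) gives
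$$\Pi_\sigma\big(|\eta(x)-\hat\eta_\sigma(x)|>\varrho+Mh^\alpha\big)\le Ce^{-M}+o(1).$$
Part 2 follows from Lemma S-8(1) and (3). ∎

### S-5.4 Proof of Theorem 3

Now $\varrho=o(h^\alpha)$. Take any sequence of scales in $\Sigma$, and put
$$Z=\{\eta(x)-\hat\eta_\sigma(x)\}/\sqrt{G(x)} .$$
The laws of $Z$ under $\Pi_\sigma$ are tight, by the last display of Section S-5.3. Let $\nu$ be a limit point.

Subtracting $\tau G/\sqrt{G(x)}$ from $\eta$ changes $Z$ into $Z-\tau$. So (S.19) implies
$$\int F(z-\tau)\,e^{\tau z-\tau^2/2}\,\nu(dz)\le\int F\,d\nu$$
for all real $\tau$ and all continuous $F\ge0$ of compact support. In other words, every translate of the measure $e^{z^2/2}\nu(dz)$ is dominated by that measure. Using both $\tau$ and $-\tau$, we see that it is translation invariant. Hence $\nu=N(0,1)$, and the convergence is uniform in $\sigma\in\Sigma$.

Define $S_n=S_{\sigma_*}(x)$. By Theorem 1(1) and Lemma S-8, on a set of scales whose posterior probability tends to one,
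$$\hat\eta_\sigma(x)=\eta_0(x)+S_n+o_P(h^\alpha),\qquad G(x)=h^{2\alpha}v(x)\{1+o(1)\}.$$
Averaging over $\sigma$ proves the first assertion.

The summands of $S_n$ are independent, centred and of order $h^{2\alpha}$, so Lyapunov's theorem applies. Put $a=Iq(x)$. By Plancherel's theorem and the continuity of $q$ at $x$,
$$h^{-2\alpha}\operatorname{Var}S_n\to Jq(x)(2\pi)^{-d}\int\frac{d\xi}{(|\xi|^{2s}+a)^2}=Jq(x)\Big(-\frac{\partial v}{\partial a}\Big)=\frac JI\Big(1-\frac d{2s}\Big)v(x).$$
The last equality holds because $v$ is proportional to $a^{d/(2s)-1}$. Note that $1-d/(2s)=2\alpha/(2\alpha+d)$.

The endpoints of the credible interval are $\eta_0(x)+S_n\pm zh^\alpha\sqrt{v(x)}+o_P(h^\alpha)$. Formula (2.1) follows. ∎

## References

Alt, H. W. and Caffarelli, L. A. (1981). Existence and regularity for a minimum problem with free boundary. *J. Reine Angew. Math.*, 325, 105–144.

Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sbornik*, 2, 295–317.

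Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9, 323–375.

Castillo, I. (2014). On Bayesian supremum norm contraction rates. *Ann. Statist.*, 42, 2058–2091.

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.*, 43, 2353–2383.

Chatterjee, D. and Bhattacharya, S. (2018). Posterior convergence of Gaussian and general stochastic process regression under possible misspecifications. arXiv preprint.

Choi, T. (2009). Asymptotic properties of posterior distributions in nonparametric regression with non-Gaussian errors. *Ann. Inst. Statist. Math.*, 61, 835–859.

Choi, T. and Schervish, M. J. (2007). On posterior consistency in nonparametric regression problems. *J. Multivariate Anal.*, 98, 1969–1987.

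Cox, D. D. (1983). Asymptotics for M-type smoothing splines. *Ann. Statist.*, 11, 530–551.

Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Lecture Notes in Control and Information Sciences 69, 156–163. Springer.

Giaquinta, M. and Giusti, E. (1982). On the regularity of the minima of variational integrals. *Acta Math.*, 148, 31–46.

Giné, E. and Nickl, R. (2011). Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. *Ann. Statist.*, 39, 2883–2911.

Jylänki, P., Vanhatalo, J. and Vehtari, A. (2011). Robust Gaussian process regression with a Student-$t$ likelihood. *J. Mach. Learn. Res.*, 12, 3227–3257.

Kleijn, B. J. K. and van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.*, 34, 837–877.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 49, 885–899.

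Rosa, P. (2025). $L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models. arXiv:2512.20503.

Shalizi, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Stat.*, 3, 1039–1074.

Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. *Ann. Statist.*, 41, 2608–2638.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.*, 12, 898–916.

Sniekers, S. and van der Vaart, A. W. (2015). Credible sets in the fixed design model with Brownian motion prior. *J. Statist. Plann. Inference*, 166, 78–86.

van der Vaart, A. W. and van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.*, 36, 1435–1463.

van der Vaart, A. W. and van Zanten, J. H. (2011). Information rates of nonparametric Gaussian process methods. *J. Mach. Learn. Res.*, 12, 2095–2119.

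Yang, Y., Bhattacharya, A. and Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.

Yoo, W. W. and Ghosal, S. (2016). Supremum norm posterior contraction and credible sets for nonparametric multivariate regression. *Ann. Statist.*, 44, 1069–1102.
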